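# SHARP ERROR BOUNDS FOR ℓ1-TV RESTORATION UNDER WIDE GAUSSIAN BLUR AND DENSE IMPULSE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blurred images with impulse noise are commonly restored by minimizing an ℓ1 data-fitting term plus the total variation (TV). We determine how accurate this is when most pixels are corrupted. Let an $N\times N$ image $f$ be blurred by a Gaussian. Suppose that each pixel is independently left intact with probability $\gamma$, and is otherwise moved up or down with equal probability, where $\exp(-(\log N)^{2/3})\le\gamma\le1/2$. With high probability, the ℓ1-TV method with a parameter computed from the data has ℓ1 error at most $C\gamma^{-1}\sqrt{\log N}\,\|f\|_{TV}$. The constant depends neither on the width of the blur nor on the size of the impulses. If the blur is at least $C\gamma^{-1}\log N$ pixels wide, $0\le f\le1$, and the impulses exceed $2N^{-4}$, then a second convex minimization reduces the error to $C\gamma^{-1/2}\|f\|_{TV}$. For such blurs and salt-and-pepper noise, both orders are sharp in the worst case: the first for every choice of the parameter, and the second for every method, even one that knows which pixels are intact. The first bound follows from an estimate that holds for all independent noise of median zero, and also for Lévy and Matérn blurs.

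**Keywords:** image restoration, deblurring, impulse noise, ℓ1 norm, total variation, parameter choice, minimax error

## 1. Introduction

We consider the recovery of an image $f$ on the grid $\Omega=\{1,\dots,N\}^2$ from

$$g=Hf+n, \tag{1.1}$$

where $H$ is a known blurring matrix with Neumann boundary conditions and $n$ is noise. Let $\nabla$ be the forward difference gradient, with differences across the boundary set to zero. The total variation [20] is

$$T(u)=\|u\|_{TV}=\sum_{i\in\Omega}|(\nabla u)_i|_2 .$$

The ℓ1-TV method restores $f$ by minimizing

$$E_\alpha(u)=\|Hu-g\|_1+\alpha T(u). \tag{1.2}$$

If the blur is a Gaussian of fixed physical width and every pixel carries Gaussian noise, the worst-case error of any method decays only logarithmically in $N$; see [5]. With impulse noise the observed behavior is much better. Guo, Li and Ng [12] obtain good restorations when up to 60% of the pixels are corrupted, and they use the same parameters for different images. Our aim is to explain this behavior and to find its limits.

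Throughout, the $n_i$ are independent and have median zero:

$$P(n_i>0)\le\tfrac12,\qquad P(n_i<0)\le\tfrac12 .$$

Their laws may depend on $i$ and on $f$, and no moments are assumed. For $0\le\gamma<1$, let

$$q(\gamma)=\min\Big\{t\ge0:\ P(n_i>t)\le\tfrac{1-\gamma}2\ \text{ and }\ P(n_i<-t)\le\tfrac{1-\gamma}2\ \text{ for all } i\Big\}.$$

We call $n$ *impulse noise with margin $\gamma$* if $q(\gamma)=0$. This holds if each pixel is intact with probability $\gamma$ and is otherwise moved up or down with equal probability. It also holds if each pixel is corrupted with probability $(1-\gamma)/2$ by an error of any law. Whenever we discuss impulse noise, we assume

$$\exp(-(\log N)^{2/3})\le\gamma\le\tfrac12 . \tag{1.3}$$

Thus the corrupted fraction may tend to one.

### 1.1. Earlier Work on ℓ1 Data Fitting

**1.1.1. Algorithms and Parameter Rules.** Nikolova [19] showed that nonsmooth data terms are suited to the removal of outliers. Fast algorithms for (1.2) were given by Yang, Zhang and Yin [24] and by Guo, Li and Ng [12]. The latter minimize

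$$\mathcal J(w,v,u)=\|Hv-w\|_2^2+\alpha_1\|v-u\|_2^2+\alpha_2\|w-g\|_1+\alpha_3T(u), \tag{1.4}$$

and they leave the choice of parameters under non-Gaussian noise for future work. Clason, Jin and Kunisch [7] proposed a balancing principle for the ℓ1-TV parameter. Cai, Chan and Nikolova [4] and Yan [23] detect the corrupted pixels and restore the image from the remaining ones.

**1.1.2. Estimates for Small Corrupted Sets.** The closest error estimates are those of Hohage and Werner [13] and König, Werner and Hohage [14]. They bound the error of $L^1$ fitting in terms of the measure of the corrupted set. In [14], the fast approximation of analytic functions offsets exponential ill-posedness, and we use this idea as well. Their bounds tend to zero when the corrupted fraction does, and they give no convergence at a fixed noise density.

**1.1.3. Statistical Estimates and Error Correction.** Del Álamo and Munk [8] obtain nearly minimax rates over bounded variation classes for mildly ill-posed operators and Gaussian noise. Madrid Padilla and Chatterjee [17] treat TV denoising with quantile loss, without blur. The ability of $L^1$ fitting to remove outliers from band-limited signals goes back to Logan [16]. Dense errors can be corrected for certain random matrices [18, 22], and sparse errors in the deconvolution of separated point sources [2]. We know of no earlier sharp rate for deblurring images under dense impulse noise.

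### 1.2. Outline

For a class of blurs that contains all Gaussians, we give a rule for choosing $\alpha$ that uses only $g$ and $H$. With high probability, the restored image $\hat u$ satisfies

$$\|\hat u-f\|_1\le C\min_L\Big(L\,T(f)+\frac{N^2q(\gamma_L)}{\mu_L}\Big). \tag{1.5}$$

Here $L$ is a length in pixels, $\mu_L$ is the gain of the blur at wavelengths of order $L$, and $\gamma_L$ is $1/L$ up to a logarithmic factor. The ill-posedness enters only through $1/\mu_L$. For impulse noise, its coefficient vanishes once $L\ge C\sqrt{\log N}/\gamma$, whatever the width of the blur.

For a Gaussian blur of width $\sigma\ge C\gamma^{-1}\log N$, we obtain matching upper and lower bounds. Consider salt-and-pepper noise and images with $T(f)\le V\le N^{3/2}$ and values in $[\frac14,\frac34]$. The worst-case ℓ1 errors have the following exact orders.

| Method | Error |
|---|---|
| ℓ1-TV, with our parameter or with the best parameter | $V\sqrt{\log N}/\gamma$ |
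| ℓ1-TV followed by a second pass | $V/\sqrt\gamma$ |
| Best possible method, even with the intact pixels known | $V/\sqrt\gamma$ |

A fixed scene with edges of finite length has $V=O(N)$. For fixed $\gamma$, the optimal error per pixel is then of order $1/N$.

Section 2 describes the methods. Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 contains concluding remarks.

## 2. The Restoration Methods

A function $G$ on $[-\pi,\pi]^2$ that is even in each variable defines a matrix with *symbol* $G$. This matrix multiplies the cosine vector

$$\cos(\xi_1(i_1-\tfrac12))\cos(\xi_2(i_2-\tfrac12)),\qquad \xi\in\tfrac\pi N\{0,\dots,N-1\}^2,$$

by $G(\xi)$. Under Neumann boundary conditions, convolution with a summable kernel that is even in each variable has this form.

**DEFINITION 2.1.** *Fix $K\ge1$. The blur $H$ is admissible if its symbol is $m(s(\xi))$, with $m=e^{-\varphi}$ and $s(\xi)=\theta(\xi_1)+\theta(\xi_2)$, where*

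*(i) $\theta\in C^1[-\pi,\pi]$ is even, $\theta(0)=0$, $\theta(x)\ge x^2/K$ and $|\theta'(x)|\le K|x|$;*

*(ii) $\varphi\in C[0,\infty)\cap C^2(0,\infty)$ is concave, $\varphi(0)=0$, and $\omega(s)=s\varphi'(s)$ is nonnegative and nondecreasing.*

The letters $C,c$ denote positive constants that depend only on $K$. We always assume that $N$ is sufficiently large in terms of $K$, and all $o(1)$ terms are uniform for fixed $K$. Condition (ii) gives

$$m(s)\le e^{-\omega(s)},\qquad m(es)\le e^{-\omega(s)}m(s),\qquad \omega(\tau s)\ge\tau\omega(s)\quad(0<\tau\le1). \tag{2.1}$$

With $\theta(x)=x^2$ and $K=2$, examples are the Lévy blurs $\varphi(s)=ts^\beta$, $0<\beta\le1$, and the Matérn blurs $\varphi(s)=\beta\log(1+ts)$, $\beta>0$. Here $t\ge0$ is arbitrary. The sampled Gaussian is also covered.

**LEMMA 2.2.** *For every $\sigma>0$, the normalized kernel proportional to $e^{-|x|^2/(2\sigma^2)}$ on $\mathbb Z^2$ is admissible with an absolute $K$. If $\sigma\ge1$, then $\omega(s)\ge c\sigma^2s$.*

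*Proof.* Put $x_k=(2k-1)/(4\sigma^2)$ and $t=\sum_{k\ge1}\cosh^{-2}x_k$. By Jacobi's triple product, the one-dimensional symbol is $e^{-\Theta}$, where

$$\Theta(x)=-\sum_{k\ge1}\log\Big(1-\frac{\sin^2(x/2)}{\cosh^2x_k}\Big),\qquad \Theta'(x)=\sum_{k\ge1}\frac{\sin(x/2)\cos(x/2)}{\sinh^2x_k+\cos^2(x/2)} .$$

Clearly $\Theta(x)\ge tx^2/\pi^2$. If $\sigma\le1$, then $\sinh x_k\ge c\cosh x_k$, so $|\Theta'(x)|\le Ct|x|$. If $\sigma\ge1$, then $t\ge c\sigma^2$, and comparison with an integral gives $\sum_k b/(x_k^2+b^2)\le2\pi\sigma^2$ for all $b>0$. Again $|\Theta'(x)|\le Ct|x|$. Take $\theta=\Theta/t$ and $\varphi(s)=ts$. □

With an absolute constant $C_0\ge1$, fixed in Lemma 3.3, define

$$\rho_L=C_0\big(\sqrt{\log N}+(\log L)^{3/4}\big),\qquad \gamma_L=6\rho_L/L .$$

Let $\mathcal L$ be the set of powers of two $L\le N$ with $\gamma_L<1$. Since $\rho_{2L}\le2\rho_L$, the numbers $\gamma_L$ are nonincreasing on $\mathcal L$.

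Lemma 3.2 will give constants $c_1,C_1,A$ such that, with $\mu_L=C_1m(c_1/L^2)$, every admissible blur satisfies

$$T(Hu)\le \|Hu\|_1/L+\mu_LT(u), \tag{2.2}$$

$$\|u\|_1\le A\big(\|Hu\|_1/\mu_L+L\,T(u)\big) \tag{2.3}$$

for all $u$ and all $L\in\mathcal L$. The methods are as follows.

**Step 1 (candidates).** For $L\in\mathcal L$, let $u_L$ minimize (1.2) with $\alpha=\alpha(L):=2\rho_L\mu_L$.

**Step 2 (parameter choice).** For the residual $r=g-Hu_L$, put

$$\Phi_L(v)=\|r\|_1-\|r-v\|_1+\frac{5\rho_L}L\|v\|_1-\rho_LT(v),\qquad \nu_L=\max_{v\ge0}\Phi_L(v)+\max_{v\le0}\Phi_L(v).$$

Both maxima are finite because $5\rho_L/L<1$. Each is equivalent to a convex TV denoising problem, since $\|v\|_1$ is linear on each cone. Set

$$B_L=AL\Big(\frac{\nu_L}{\rho_L\mu_L}+4T(u_L)\Big),\qquad S_L=\max\Big\{B_L,\ \max_{L'\in\mathcal L,\ L'\le L}\big(\|u_L-u_{L'}\|_1-B_{L'}\big)\Big\}.$$

Let $\hat L$ minimize $S_L$, and put $\hat u=u_{\hat L}$. The comparison of candidates follows Goldenshluger and Lepski [11]. The quantity $\nu_L$ takes the place of a known noise level.

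**Step 3 (second pass, used instead of Step 2 for wide blurs).** Take the largest $L\in\mathcal L$ with $\omega(c_1/L^2)\ge8\log N$. Put

$$\hat\Gamma=\{i:\ |g_i-(Hu_L)_i|\le N^{-4}\},$$

and let $\tilde u$ minimize $T(u)$ subject to $(Hu)_i=g_i$ for $i\in\hat\Gamma$. This is a two-phase method in the spirit of [4, 23].

None of the steps uses $\gamma$, $T(f)$ or the law of the noise.

## 3. The Error Analysis

We first prove (2.2) and (2.3), and then a lower bound for the data term. We also use the anisotropic variation $T_1(u)=\sum|u_i-u_j|$, summed over neighboring pairs in $\Omega$. It satisfies $T\le T_1\le\sqrt2\,T$.

### 3.1. The Blurring Matrix

Fix a smooth function $\chi$ that equals 1 on $[0,\frac12]$ and 0 on $[1,\infty)$. Let $P_a$ be the matrix with symbol $\chi(s(\xi)/a)$.

**LEMMA 3.1.** *If $H$ is admissible and $0<a\le1$, then for all $u$,*

$$T(P_au)\le C\sqrt a\,\|u\|_1,\qquad \|u-P_au\|_1\le Ca^{-1/2}T(u), \tag{3.1}$$

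$$T((I-P_a)Hu)+\sqrt a\,\|(I-P_a)Hu\|_1\le Cm(a/4)T(u), \tag{3.2}$$

$$\|P_aH^{-1}u\|_1\le C\|u\|_1/m(4a),\qquad \|Hu\|_1\le C\|u\|_1. \tag{3.3}$$

*Proof.* Extend $u$ by reflection to a $2N$-periodic array. Over one period, this multiplies $\|u\|_1$ and $T_1(u)$ by four. A symbol $G$ acts on the extension by convolution with its Fourier coefficients. Let $\|G\|_W$ be the sum of their absolute values. It bounds the operator norm for both $\|\cdot\|_1$ and $T_1$.

Let $0<r\le1$. Suppose that $G$ has equal values on opposite sides of $[-\pi,\pi]^2$, vanishes for $|\xi|>Cr$, and has continuous derivatives with $|\partial^\beta G|\le Mr^{-|\beta|}$ for $\beta\in\{0,1\}^2$. The Cauchy–Schwarz inequality with weight $(1+r^2x_1^2)(1+r^2x_2^2)$ and Parseval's identity give

$$\|G\|_W\le \frac Cr\sum_{\beta\in\{0,1\}^2}r^{|\beta|}\|\partial^\beta G\|_{L^2}\le CM. \tag{3.4}$$

We apply this with $r=\min(1,\sqrt b)$ to symbols supported in $\{s\le b\}$. On that set, $|\partial_js|\le Cr$ and $\partial_1\partial_2s=0$. In particular, $\|\chi(s/b)\|_W\le C$ for all $b>0$.

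The difference operators have symbols $d_j=e^{\mathrm i\xi_j}-1$. By (3.4), $\|d_j\chi(s/a)\|_W\le C\sqrt a$, which gives the first bound in (3.1). Put $\psi(s)=\chi(s)-\chi(2s)$ and $b_k=2^ka$. Then $\psi$ is supported in $[\frac14,1]$, and

$$1-\chi(s/a)=\sum_{k\ge1}\psi(s/b_k)=\sum_{j=1}^2\sum_{k\ge1}\frac{\psi(s/b_k)\bar d_j}{|d_1|^2+|d_2|^2}\,d_j .$$

By (3.4), each fraction has $W$-norm at most $Cb_k^{-1/2}$. Summing gives the second bound in (3.1).

Next, Definition 2.1 implies $s^2|\varphi''|\le\omega$. Hence both $F=m$ and $F=1/m$ satisfy

$$s|F'|+s^2|F''|\le(2\omega+\omega^2)F\le8(e^{\omega/2}-1)F .$$

Concavity gives $\varphi(s)-\varphi(s/2)\ge\omega(s)/2$, and monotonicity of $\omega$ gives $\varphi(2s)-\varphi(s)\ge\omega(s)/2$. With $w=1/m$, we obtain

$$s|m'|+s^2|m''|\le8\big(m(s/2)-m(s)\big),\qquad s|w'|+s^2|w''|\le8\big(w(2s)-w(s)\big). \tag{3.5}$$

Now write

$$(1-\chi(s/a))\,m=\sum_{k\ge1}\big(m-m(b_k)\big)\psi(s/b_k)+\sum_{k\ge1}m(b_k)\psi(s/b_k).$$

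By (3.4) and (3.5), the $k$th term of the first sum has $W$-norm at most $C(m(b_k/8)-m(b_k))$. These bounds telescope to at most $Cm(a/4)$. In the second sum, the coefficients are monotone and the partial sums of the $\psi(s/b_k)$ are bounded in $W$. Summation by parts bounds its norm by $Cm(a)$. Thus

$$\|(1-\chi(s/a))\,m\|_W\le Cm(a/4).$$

Together with (3.1) and $I-P_a=(I-P_a)(I-P_{a/2})$, this gives (3.2). For small $a$, the matrix $P_aH$ is the projection onto constants, so the second bound in (3.3) follows too.

Similarly, write

$$\chi(s/a)\,w=\chi(s/a)+\sum_{k\le0}\big(w-w(b_k)\big)\psi(s/b_k)+\sum_{k\le0}\big(w(b_k)-1\big)\psi(s/b_k).$$

The terms of the first sum have norms at most $C(w(2b_k)-w(b_k/4))$, which telescope. The coefficients of the second sum decrease to zero as $k\to-\infty$, so summation by parts applies again. The total norm is at most $Cw(4a)$, and (3.3) follows. □

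**LEMMA 3.2.** *There are constants $c_1,C_1,A$, depending only on $K$, for which every admissible blur satisfies (2.2) and (2.3).*

*Proof.* By (3.1) and (3.2),

$$T(Hu)\le C\sqrt a\,\|Hu\|_1+Cm(a/4)T(u).$$

Taking $a=4c_1/L^2$ with $c_1$ small gives (2.2). By (3.1) and (3.3),

$$\|u\|_1\le C\|Hu\|_1/m(4a)+Ca^{-1/2}T(u). \tag{3.6}$$

Taking $a=c_1/(4L^2)$ gives (2.3). □

**REMARK 1.** Let $H$ have any nonnegative kernel $\kappa$ of sum one that is even in each variable, and put $W_0=\sum_x\kappa(x)|x|_1$. Then $T_1(Hu)\le T_1(u)$ and $\|u-Hu\|_1\le W_0T_1(u)$. So (2.2) and (2.3) hold for $L\ge W_0$ with $\mu_L=A=\sqrt2$. This covers the truncated kernels of [12]. A bound independent of the width cannot hold for every kernel, since a box filter annihilates a cosine whose period is its width.

### 3.2. The Data-Fitting Term

Let $\partial U$ denote the edge boundary of a set $U$ in $\mathbb Z^2$. We use the following result of Ding and Wirth [9, Proposition 2.2 and (11)], who trace it to Leighton, Shor and Talagrand. For independent standard Gaussian variables $z_i$ on an $L\times L$ square,

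$$\mathbb E\max_U\frac{|\sum_{i\in U}z_i|}{|\partial U|}\le C(\log 2L)^{3/4}, \tag{3.7}$$

where $U$ ranges over the nonempty connected subsets. Boundary sizes add over connected components, so the maximum over all nonempty subsets is the same.

**LEMMA 3.3.** *Let $X_i\in[-1,1]$, $i\in\Omega$, be independent, and let $1\le L\le N$ be an integer. If $C_0$ is large enough, then with probability at least $1-N^{-6}$,*

$$\Big|\sum_{i\in U}(X_i-\mathbb EX_i)\Big|\le\frac{\rho_L}2\Big(T_1(1_U)+\frac{|U|}L\Big)\qquad\text{for all }U\subset\Omega .$$

*Proof.* For an $L\times L$ square $Q$ that meets $\Omega$, let

$$Z_Q=\max_{\emptyset\ne U\subset Q\cap\Omega}\ \frac{|\sum_{i\in U}(X_i-\mathbb EX_i)|}{|\partial U|}.$$

Symmetrization, the contraction principle and (3.7) give $\mathbb EZ_Q\le C(\log2L)^{3/4}$. Since $|\partial U|\ge|U|^{1/2}$, the variable $Z_Q$ is a convex 1-Lipschitz function of $X$. Talagrand's inequality [21] therefore gives $P(Z_Q>\mathbb EZ_Q+t)\le Ce^{-ct^2}$. There are at most $4N^2$ squares, so with the stated probability all of them satisfy $Z_Q\le\rho_L/16$.

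Tile $\mathbb Z^2$ by $L\times L$ squares, and average over the $L^2$ translates of the tiling. Each of the at most $2|U|$ edges inside $U$ is cut with frequency $1/L$. Hence some tiling has

$$\sum_Q|\partial(U\cap Q)|\le|\partial U|+4|U|/L .$$

Each row or column contributes at most two edges of $\partial U$ that leave $\Omega$. If it meets $U$, it either lies in $U$ or contains an edge counted by $T_1(1_U)$. Thus $|\partial U|\le3T_1(1_U)+4|U|/N$. Summing over the tiles proves the lemma. □

Define

$$D(y)=\|n-y\|_1-\|n\|_1,\qquad Q_L=N^2q(\gamma_L).$$

**LEMMA 3.4.** *There is an event $\mathcal E$ of probability at least $1-N^{-2}$ on which, for all $L\in\mathcal L$ and all $y$,*

$$D(y)\ge-\rho_L\big(\|y\|_1/L+T(y)\big), \tag{3.8}$$

$$D(y)\ge\rho_L\big(5\|y\|_1/L-T(y)-6Q_L/L\big). \tag{3.9}$$

*Proof.* We use a level set decomposition, as in [6]:

$$D(y)=\int_0^\infty\Big[\sum_{y_i>t}\big(2\cdot1_{\{n_i\le t\}}-1\big)+\sum_{y_i<-t}\big(2\cdot1_{\{n_i\ge-t\}}-1\big)\Big]dt .$$

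Write $q=q(\gamma_L)$. Let $\mathcal E$ be the event that the bound of Lemma 3.3 holds, for every $L\in\mathcal L$, for the four arrays

$$2\cdot1_{\{\pm n_i\le0\}}-1,\qquad 2\cdot1_{\{\pm n_i\le q\}}-1 .$$

The first two have nonnegative means, and the last two have means at least $\gamma_L$. Bound the summands from below by the first pair when $t<q$, and by the second pair when $t\ge q$. The coarea formula for $T_1$ gives

$$D(y)\ge\gamma_L\sum_i(|y_i|-q)_+-\frac{\rho_L}2\big(T_1(y)+\|y\|_1/L\big).$$

The sum is nonnegative, and it is also at least $\|y\|_1-Q_L$. These two facts give (3.8) and (3.9). □

### 3.3. The ℓ1-TV Method

In the next three statements, $H$ may be any matrix that satisfies (2.2) and (2.3) on $\mathcal L$ with some $\mu_L>0$ and $A$. Put

$$\mathcal R_L=L\,T(f)+2Q_L/\mu_L .$$

We drop the subscript from $\rho_L$ and $\mu_L$ in the proofs.

**LEMMA 3.5.** *On $\mathcal E$, suppose $E_{\alpha(L)}(u)\le E_{\alpha(L)}(f)+\varepsilon$ with $\varepsilon\ge0$. Then*

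$$4\|H(u-f)\|_1/\mu_L+L\,T(u)\le3\mathcal R_L+2\varepsilon L/\alpha(L), \tag{3.10}$$

$$\|u-f\|_1\le A\big(4\mathcal R_L+2\varepsilon L/\alpha(L)\big). \tag{3.11}$$

*Proof.* Let $y=H(u-f)$. The hypothesis reads

$$D(y)+2\rho\mu T(u)\le2\rho\mu T(f)+\varepsilon .$$

By (3.9) and (2.2),

$$D(y)\ge\rho\big(4\|y\|_1/L-\mu T(u)-\mu T(f)-6Q_L/L\big).$$

Combining these and multiplying by $L/(\rho\mu)$ gives (3.10). Then (2.3), applied to $u-f$, gives (3.11). □

**LEMMA 3.6.** *On $\mathcal E$, for all $L\in\mathcal L$,*

$$\|u_L-f\|_1\le B_L+4AL\,T(f)\qquad\text{and}\qquad B_L\le18A\mathcal R_L .$$

*Proof.* Let $h=u_L-f$ and $y=Hh$. The residual is $r=n-y$, so

$$\Phi_L(v)=D(y)-D(y+v)+5\rho\|v\|_1/L-\rho T(v).$$

Test the two maxima with $\max(-y,0)$ and $\min(-y,0)$. These vectors have disjoint supports, add up to $-y$, and each has total variation at most $T(y)$. Using (3.8) and then (2.2), we get

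$$\nu_L\ge D(y)+\frac{5\rho}L\|y\|_1-2\rho T(y)\ge\frac{4\rho}L\|y\|_1-3\rho T(y)\ge\frac\rho L\|y\|_1-3\rho\mu T(h).$$

By (2.3), $\|h\|_1\le AL\big(\nu_L/(\rho\mu)+4T(h)\big)$. This gives the first claim.

Minimality of $u_L$ gives $D(y)\le2\rho\mu(T(f)-T(u_L))$. Apply (3.9) to $y+v$, and use the triangle inequality and (2.2). For every $v$,

$$\Phi_L(v)\le D(y)+\frac{5\rho}L\|y\|_1+\rho T(y)+\frac{6\rho}LQ_L\le3\rho\mu T(f)+\frac{6\rho}L\big(\|y\|_1+Q_L\big).$$

Therefore $B_L\le A\big(6\mathcal R_L+12\|y\|_1/\mu+4L\,T(u_L)\big)$. By (3.10), this is at most $18A\mathcal R_L$. □

We can now prove (1.5).

**THEOREM 3.7.** *Suppose $H$ satisfies (2.2) and (2.3) on $\mathcal L$, and the $n_i$ are independent with median zero. With probability at least $1-N^{-2}$,*

$$\|\hat u-f\|_1\le40A\min_{L\in\mathcal L}\Big(L\,T(f)+\frac{2N^2q(\gamma_L)}{\mu_L}\Big).$$

*In particular, let $H$ be admissible, and let $n$ be impulse noise with a margin $\gamma$ satisfying (1.3). With the same probability,*

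$$\|\hat u-f\|_1\le C\,\frac{\sqrt{\log N}}\gamma\,T(f). \tag{3.12}$$

*Proof.* Work on $\mathcal E$, and fix $L\in\mathcal L$. For $L'\le L$, Lemmas 3.5 and 3.6 give $\|u_L-u_{L'}\|_1\le B_{L'}+8A\mathcal R_L$. Hence $S_{\hat L}\le S_L\le18A\mathcal R_L$. If $\hat L\le L$, then

$$\|\hat u-f\|_1\le B_{\hat L}+4AL\,T(f)\le22A\mathcal R_L .$$

If $\hat L>L$, then

$$\|\hat u-f\|_1\le S_{\hat L}+B_L+\|u_L-f\|_1\le40A\mathcal R_L .$$

Finally, (1.3) gives $(\log(1/\gamma))^{3/4}\le\sqrt{\log N}$. So there is an $L_*\in\mathcal L$ with

$$L_*\le C\sqrt{\log N}/\gamma,\qquad\gamma_{L_*}\le\gamma . \tag{3.13}$$

Then $q(\gamma_{L_*})=0$, and (3.12) follows. □

**REMARK 2.** By (3.11), the bound (3.12) also holds for the fixed parameter $\alpha(L_*)$. This parameter depends neither on the image nor on the size of the impulses, which is consistent with the reuse of parameters in [12].

**REMARK 3.** Theorem 3.7 also covers noise that affects every pixel. For Gaussian, Laplace or Cauchy noise of fixed scale, $q(\gamma)=O(\gamma)$ as $\gamma\to0$. If $m(s)=(1+N^2s)^{-\beta/2}$ and $T(f)=O(N)$, the error per pixel is $O(N^{-1/(\beta+2)})$ up to a logarithmic factor. This is the minimax exponent found in [8] for Gaussian white noise.

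**REMARK 4.** Lemma 3.5 applies to the model (1.4). Suppose $\|H\|_2\le1$ and $\alpha_3=\alpha_2\,\alpha(L)$. From $\|\cdot\|_1\le N\|\cdot\|_2$ and Young's inequality,

$$\alpha_2E_{\alpha(L)}(u)\le\mathcal J(w,v,u)+\tfrac14\alpha_2^2N^2(1+\alpha_1^{-1}).$$

Also $\inf\mathcal J\le\mathcal J(Hf,f,f)=\alpha_2E_{\alpha(L)}(f)$. So (3.11) holds for any iterate $(w,v,u)$ of the algorithm in [12], with

$$\varepsilon=\tfrac14\alpha_2N^2(1+\alpha_1^{-1})+\big(\mathcal J(w,v,u)-\inf\mathcal J\big)/\alpha_2 .$$

The ℓ1-TV model is thus approached for small $\alpha_2$, with $\alpha_1$ and $\alpha_3/\alpha_2$ fixed.

### 3.4. The Second Pass

We need a sampling inequality with no logarithmic loss in the bandwidth. A large constant is acceptable, because the decay of the symbol will absorb it. The proof combines a local Remez argument, in the spirit of Kovrijkine [15], with two standard facts.

* For a vector space of functions of dimension $d$, the sets $\{p\ge0\}$ have VC dimension at most $d$ [10].
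* Given a family of VC dimension at most $d$, a sample of $C(d+\log(1/\delta))$ independent points meets every member of measure at least $1/8$, with probability at least $1-\delta$ [3].

**LEMMA 3.8.** *Assume (1.3), and let $\Gamma$ contain each pixel independently with probability at least $\gamma$. There is an absolute $c_2>0$ such that, with probability at least $1-N^{-2}$, every $y$ whose cosine frequencies satisfy $|\xi|\le c_2\sqrt\gamma$ obeys*

$$\|y\|_\infty\le N\max_{i\in\Gamma}|y_i| .$$

*Proof.* Put $k=\lceil\sqrt{\log N}\rceil$ and $R=\lceil C_2k/\sqrt\gamma\rceil$, where $C_2\ge4$ is a large absolute constant. Then $R\le N$. Let $Q\subset\Omega$ be an $R\times R$ square. Since $1-e^{-\gamma}\le\gamma$, we may couple $\Gamma\cap Q$ so that it contains a Poisson$(\gamma R^2)$ number of independent uniform points of $Q$. Apply the two facts with $d=k^2$ and $\delta=N^{-5}$, together with the Poisson tail bound and a union bound over $Q$. With probability at least $1-N^{-2}$, the following holds for every $Q$:

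(∗) If $p$ is a polynomial of degree less than $k$ and the set $\{i\in Q:p(i)\ge t\}$ has at least $R^2/8$ points, then this set meets $\Gamma$.

Next let $p$ be a polynomial in one variable, of degree less than $k$, on $R$ consecutive integers. Any set of at least $R/2$ of these integers contains $k$ points with gaps at least $R/(4k)$. Lagrange interpolation at those points has norm at most

$$(4k)^{k-1}\sum_{j=1}^k\frac1{(j-1)!\,(k-j)!}\le(8e)^k=:M .$$

Hence $|p|\ge M^{-1}\max|p|$ at no fewer than half of the $R$ integers.

Now normalize $y$ so that $|y_{i_0}|=\|y\|_\infty=1$, and put $r=c_2\sqrt\gamma\le\frac12$. The cosine expansion of $y$ defines a trigonometric polynomial $Y$ on $\mathbb R^2$ with $|Y|\le1$ on $\mathbb Z^2$. Bernstein's inequality gives $\|\partial^\beta Y\|_\infty\le r^{|\beta|}\|Y\|_\infty$. In particular $\|Y\|_\infty\le1+r\|Y\|_\infty$, so $\|Y\|_\infty\le2$.

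Choose $Q\ni i_0$, and let $p$ be the Taylor polynomial of $Y$ at $i_0$ of degree $k-1$. If $c_2$ is small enough, then on $Q$,

$$|Y-p|\le2(2erR/k)^k\le2(4ec_2C_2)^k\le\tfrac12M^{-2}.$$

Apply the one-variable bound along the row of $i_0$, and then along the columns. It shows that $|p|\ge M^{-2}$ at $R^2/4$ or more points of $Q$. By (∗) for $p$ or $-p$, one such point lies in $\Gamma$. At that point $|y|\ge\frac12M^{-2}\ge1/N$. □

We call an admissible blur *wide* if

$$\omega(\gamma^2/\log N)\ge C_3\log N, \tag{3.14}$$

where $C_3\ge8$ is a sufficiently large constant depending on $K$. By Lemma 2.2, a Gaussian is wide when $\sigma\ge C\gamma^{-1}\log N$.

**THEOREM 3.9.** *Let $0\le f\le1$, let $n$ be impulse noise with a margin $\gamma$ satisfying (1.3), and let $H$ be admissible and wide. Let $p_N$ be the probability that $0<|n_i|\le2N^{-4}$ for some $i$. With probability at least $1-2N^{-2}-p_N$, Step 3 identifies the intact pixels exactly, and*

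$$\|\tilde u-f\|_1\le C\gamma^{-1/2}\,T(f).$$

If the nonzero errors have uniformly bounded densities, then $p_N=O(N^{-2})$. This includes contamination of a fraction of the pixels by Gaussian, Laplace or uniform noise, as in [12].

*Proof.* Let $\Gamma=\{i:n_i=0\}$. Each pixel belongs to $\Gamma$ independently with probability at least $\gamma$. Assume that $\mathcal E$ and the event of Lemma 3.8 occur, and that all nonzero $|n_i|$ exceed $2N^{-4}$.

By (2.1), (3.13) and (3.14), $\omega(c_1/L_*^2)\ge8\log N$. So the scale $L$ of Step 3 exists, $L\ge L_*$, and $q(\gamma_L)=0$. Also $\mu_L\le C_1N^{-8}$ by (2.1). Since $T(f)\le2N^2$, inequality (3.10) gives

$$\|H(u_L-f)\|_\infty\le\mu_LL\,T(f)\le N^{-4}.$$

Therefore $\hat\Gamma=\Gamma$.

Put $h=\tilde u-f$ and $y=Hh$. The image $f$ is feasible in Step 3, so $T(h)\le2T(f)$, and $y=0$ on $\Gamma$. Take $a=c_2^2\gamma/K$. Lemma 3.8 applies to $P_ay$, which equals $-(I-P_a)y$ on $\Gamma$. With (3.2), this gives

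$$\|y\|_1\le2N^3\|(I-P_a)y\|_1\le CN^3m(a/4)\,a^{-1/2}T(h).$$

Let $b=a/(16e)$. For large $N$ we have $4b\ge\gamma^2/\log N$, so (2.1) and (3.14) give $m(a/4)\le N^{-8}m(4b)$. Using (3.6) with $b$ in place of $a$, we conclude that

$$\|h\|_1\le C(N^{-5}+1)\,a^{-1/2}T(h)\le C\gamma^{-1/2}T(f).\qquad\square$$

## 4. Lower Bounds

In this section $H$ is admissible, $\gamma$ satisfies (1.3), and $0<V\le N^{3/2}$. Note that $1/\gamma=N^{o(1)}$. Let

$$\mathcal F_V=\{f:\ T(f)\le V,\ \ \tfrac14\le f\le\tfrac34,\ \ \tfrac14\le Hf\le\tfrac34\}.$$

For a Gaussian blur, the last condition follows from the second. We consider two noise models, in which each pixel is independently intact with probability $\gamma$.

* Under *salt-and-pepper noise*, a corrupted pixel is set to 0 or 1 with equal probability.
* Under *Gaussian contamination*, a standard Gaussian variable is added to it.

For $f\in\mathcal F_V$, both are impulse noise with margin $\gamma$, and $p_N=O(N^{-2})$.

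### 4.1. Arbitrary Methods

**THEOREM 4.1.** *In either noise model, let $u$ be any estimator, which may also use the set $\Gamma$ of intact pixels. There is an $f\in\mathcal F_V$ such that*

$$\|u-f\|_1\ge cV/\sqrt\gamma$$

*with probability $1-o(1)$.*

*Proof.* Given $\Gamma$, salt-and-pepper data can be simulated from data with Gaussian contamination. So it suffices to treat the second model, allowing randomized estimators.

Put $k=\min(N,\lceil2\sqrt\gamma N\rceil)$ and $\delta=V/(5k^2)$. Then $k^2\ge2\gamma N^2$ and $\delta\le N^{-1/2+o(1)}$. Let $e_j$ be the $k^2$ orthonormal cosine vectors with $\xi_1,\xi_2<\pi k/N$. They satisfy $\|e_j\|_\infty\le2/N$. Draw

$$f=\tfrac12+\delta\sum_j\zeta_je_j,$$

where $\zeta$ is a standard Gaussian vector. Then

$$T(f)\le N\|\nabla f\|_2\le\sqrt2\,\pi k\delta\|\zeta\|_2,$$

and the entries of $f$ and $Hf$ have standard deviation at most $2\delta k/N$. Hence $f\in\mathcal F_V$ with probability $1-o(1)$.

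With probability $1-o(1)$ we also have $|\Gamma|\le3k^2/4$. In that case, given the observations, $\zeta$ is Gaussian on an affine subspace of dimension at least $k^2/4$. Its inverse covariance there is at most $(1+\delta^2\|H\|_2^2)I\le2I$. The conditional covariance $\Sigma$ of $f$ thus satisfies

$$\operatorname{tr}\Sigma\ge\delta^2k^2/8,\qquad\Sigma_{ii}\le4\delta^2k^2/N^2,\qquad\|\Sigma\|_2\le\delta^2 .$$

For $Z\sim\mathcal N(0,\Sigma)$, it follows that

$$\mathbb E\|Z\|_1=\sqrt{2/\pi}\,\sum_i\Sigma_{ii}^{1/2}\ge\delta kN/21 .$$

The norm $\|Z\|_1$ is a $\delta N$-Lipschitz function of a standard Gaussian vector, and $k\to\infty$. So $\|Z\|_1>\delta kN/40$ with probability $1-o(1)$.

By Anderson's inequality [1], no translate of an ℓ1 ball has larger centered Gaussian measure than the ball itself. Therefore $\|u-f\|_1\ge\delta kN/40\ge cV/\sqrt\gamma$ with probability $1-o(1)$ under the prior. Averaging over the prior gives a fixed $f\in\mathcal F_V$ with the same property. □

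### 4.2. The ℓ1-TV Method with an Arbitrary Parameter

The next proof has two cases. A small parameter fits the rare regions where salt pixels are in the majority. A parameter large enough to suppress these regions also removes texture of a comparable size.

**THEOREM 4.2.** *Assume salt-and-pepper noise, and put*

$$\Lambda=\sqrt{\log N}\,\min\big\{1/\gamma,\ e^{\omega(\gamma^2/\log N)}\big\}.$$

*There is an $f\in\mathcal F_V$ such that, with probability $1-o(1)$, for every $\alpha>0$ every minimizer $u$ of (1.2) satisfies*

$$\|u-f\|_1\ge c\Lambda V .$$

*Proof.* Put $X_i=-1$ at the pixels that are set to 1, and $X_i=1$ elsewhere. These variables are independent with mean $\gamma$. For $f\in\mathcal F_V$,

$$D(y)=\sum_iX_iy_i\qquad\text{whenever }0\le y\le\tfrac14 . \tag{4.1}$$

*The rare regions.* Fix a nonnegative Schwartz function $\Psi$ of integral one that is even in each variable and has Fourier support in the unit disc. Let $\ell=c_3\sqrt{\log N}/\gamma$, with a small constant $c_3\le1$, and let $\psi(x)=\Psi(x/\ell)$ on $\mathbb Z^2$. By Poisson summation, $\sum\psi=\ell^2$, and the symbol of $\psi$ is supported in $|\xi|\le1/\ell$.

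Choose at least $cN^{9/5}$ disjoint squares $Q\subset\Omega$ with a common odd side length of order $N^{1/10}$, and let $x_Q$ be their centers. Call $Q$ *bad* if

$$\sum_{i\in Q}X_i\psi(i-x_Q)\le-\gamma\ell^2/2 .$$

Let $U=\{i:|i-x_Q|_\infty\le C_4\ell\}\subset Q$, where $C_4$ depends only on $\Psi$ and is so large that $U$ carries at least $7/8$ of the mass of $\psi(\cdot-x_Q)$. Let $P'$ be the law obtained by changing the mean of $X_i$ to $-\gamma$ on $U$.

Under $P'$, the displayed sum has mean at most $-3\gamma\ell^2/4$ and variance at most $C\ell^2$. Since $\gamma\ell\to\infty$, Chebyshev's inequality shows that, with $P'$-probability at least $1/2$, the square is bad and $\sum_UX_i\ge-2\gamma|U|$. On this event,

$$\frac{dP}{dP'}=\Big(\frac{1+\gamma}{1-\gamma}\Big)^{\sum_UX_i}\ge e^{-6\gamma^2|U|}\ge N^{-1/10},$$

provided $c_3$ is small. Different squares are independent. Hence, with probability $1-o(1)$, the number $J$ of bad squares is at least $N^{3/2}\ge V$. We assume this from now on.

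Let $y$ be the convolution, under Neumann boundary conditions, of $\psi$ with the unit masses at the centers of the bad squares. Then $0\le y\le C$ and $\|y\|_1=J\ell^2$. The mass of $\psi(\cdot-x_Q)$ outside $Q$ is at most $C\ell^3N^{-1/10}=o(\gamma\ell^2)$. Therefore

$$\sum_iX_iy_i\le-J\gamma\ell^2/4 . \tag{4.2}$$

With $a=K/\ell^2$ we have $P_ay=y$. By (3.1) and (3.3), the image $v=H^{-1}y$ satisfies

$$T(v)\le CJ\ell/m(4a). \tag{4.3}$$

*The image.* Put $\alpha_*=c_4\gamma\ell\,m(4a)$ and $b=(c_5\Lambda)^{-2}$. The small constants $c_4$ and $c_5$ are chosen below, in this order. Choose a multiple $\xi$ of $\pi/N$ in $[\sqrt{Kb},2\sqrt{Kb}]$, and set

$$z_i=\cos(\xi(i_1-\tfrac12)),\qquad f=\frac12+\frac V{\xi N^2}\,z .$$

For large $N$ we have $\xi<\pi$ and $f\in\mathcal F_V$. Moreover, $P_bf$ is constant, and $\langle f,z\rangle=V/(2\xi)$. The image $f$ does not depend on the noise.

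*Case 1: $\alpha\le\alpha_*$.* Fix a constant $\tau>0$ with $\tau y\le1/4$. If $c_4$ is small, then (4.1)–(4.3) give

$$E_\alpha(u)\le E_\alpha(f+\tau v)\le E_\alpha(f)-cJ\gamma\ell^2 .$$

By (3.3), $E_\alpha$ is Lipschitz for the ℓ1 norm with constant $C+4\alpha_*\le C\gamma\ell$. Hence $\|u-f\|_1\ge cJ\ell\ge c\Lambda V$.

*Case 2: $\alpha>\alpha_*$.* If $c_5$ is small, then $b/4\ge4ea$. Since $4a\ge\gamma^2/\log N$, inequality (2.1) gives

$$m(b/4)\le e^{-\omega(\gamma^2/\log N)}m(4a).$$

By (3.2) and the definition of $\Lambda$, for $c_5$ small enough,

$$\|H(u-P_bu)\|_1\le Cc_5\sqrt{\log N}\,m(4a)\,T(u)\le\tfrac12\alpha_*T(u).$$

Now $E_\alpha(u)\le E_\alpha(P_bu)$ and (3.1) imply

$$T(u)\le2T(P_bu)=2T(P_b(u-f))\le C\sqrt b\,\|u-f\|_1 .$$

The partial sums of $z$ in the first coordinate are bounded by $C/\xi$, and the full sums vanish. Summation by parts gives $|\langle u,z\rangle|\le CT(u)/\xi\le C\|u-f\|_1$. Therefore

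$$\frac V{2\xi}=\langle f,z\rangle\le\|u-f\|_1+|\langle u,z\rangle|\le C\|u-f\|_1 .$$

Since $1/\xi\ge c\Lambda$, the proof is complete. □

We always have $\Lambda\ge\sqrt{\log N}$, so the logarithm in (3.12) is necessary for every admissible blur. For a wide blur, $\Lambda=\sqrt{\log N}/\gamma$. Theorems 3.7, 3.9, 4.1 and 4.2 now give the result announced in Section 1.2.

**THEOREM 4.3.** *Assume (1.3) and $0<V\le N^{3/2}$. Let $H$ be admissible and wide, for example a Gaussian with $\sigma\ge C\gamma^{-1}\log N$. Consider the worst-case ℓ1 error over $\mathcal F_V$ that can be guaranteed with probability $1-o(1)$.*

*(i) Under salt-and-pepper noise or Gaussian contamination, the best error over all methods has exact order $V/\sqrt\gamma$. Step 3 attains it.*

*(ii) Under salt-and-pepper noise, the best error of the ℓ1-TV method over all parameter rules has exact order $V\sqrt{\log N}/\gamma$. Step 2 attains it.*

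## 5. Concluding Remarks

For admissible blurs and impulse noise with a margin satisfying (1.3), the error bound for ℓ1-TV restoration does not depend on the width of the blur. A suitable parameter can be computed without knowing the noise. For wide blurs and salt-and-pepper noise, the method misses the minimax error by a factor of exact order $\sqrt{(\log N)/\gamma}$, and one further convex minimization removes that factor.

The width-independent bounds assume that the blur is known exactly and that the intact pixels are exact. Small errors on those pixels are covered by the term $q(\gamma_L)/\mu_L$ in Theorem 3.7, provided the noise remains independent with median zero. We have not evaluated the constants in Section 2 numerically, and we report no experiments. It remains open to find the exact minimax order for blurs that are not wide, and to treat kernels with spectral zeros at scales below their width.
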